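# Universality and Its Failure for Limits of Convex Multiobjective Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous minimization of $p$ convex integrals of the gradient of a scalar function of $d$ variables, with quadratic growth and periodic boundary conditions. When the growth constants stay bounded, a subsequence of such problems converges to a set-valued problem, described by a convex *trade-off law*. We ask whether every such law is a limit. If the growth constants may vary freely, the answer for each $p\ge2$ is yes if and only if $d\ge3$. If they must stay bounded, the answer is no in every dimension, provided $p\ge r(r+1)/2$ with $r=\max(d+2,7)$: an explicit convex Pareto front cannot be approximated.

**Key words.** Epiconvergence, homogenization, multiobjective optimization, Pareto front, penalization, set-valued optimization.

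**AMS subject classifications (2020).** 49J45, 49J53, 90C29, 35B27.

## Introduction

Lemaire [15] extended epiconvergence to multiobjective problems by requiring one recovery sequence for all the objectives. He proved that, for convex problems in finite dimension, this requirement follows from separate epiconvergence under a qualification condition. For variational problems with oscillating coefficients it usually fails, because each objective favours its own oscillations. A single limit state then offers a whole set of compromises.

Work on convergence of vector and set-valued problems [2, 14, 16, 19] establishes the stability of efficient points once a limit is given. Here we ask *which limits can occur*. For convex integrals with uniform quadratic growth, the scalar theory shows that the limit is described by a function $\Phi(x,\xi,\lambda)$, convex in the gradient $\xi$ and concave in the weights $\lambda$ (Section 1). The question is whether any further structure survives. We prove three results for scalar unknowns, quadratic growth and periodic boundary conditions.

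1. If $d\ge3$, every such $\Phi$ is a limit of ordinary convex multiobjective problems, whose growth constants may be unbounded (Section 2).
2. If $d\le2$ and $p\ge2$, an explicit $\Phi$ is not such a limit, whatever the growth constants (Section 3).
3. For every $d$, and $p$ large enough in terms of $d$, an explicit convex Pareto front cannot be approached with bounded growth constants (Section 4). So the first result cannot be improved in that respect for all $p$.

The closest closure theorem that we know is that of Camar-Eddine and Seppecher [7], for one quadratic functional. The use of highly contrasted media to imitate networks goes back to such work. Limits of mixtures of prescribed convex integrands are studied in [4]. For quadratic energies, the dependence on $\lambda$ is akin to the conductivity function of a composite, whose characterization is a long-standing question [18]. These works do not treat the joint limits of arbitrary convex objectives, and to our knowledge the three results are new. Other borrowed ideas are credited where they are used.

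## 1. Set-Valued Limit Problems

The space $\mathbb R^p$ is ordered componentwise. We write $\mathbf 1=(1,\dots,1)$ and

$$\Lambda=\Big\{\lambda\in\mathbb R^p;\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\},\qquad \bar\lambda=\mathbf 1/p .$$

An *upper set* is a nonempty closed convex set $U\subset\mathbb R^p_+$ with $U+\mathbb R^p_+=U$. By separation, the formulas

$$h(\lambda)=\min_{y\in U}\lambda\cdot y,\qquad U=\{y;\ \lambda\cdot y\ge h(\lambda)\ \ \forall\lambda\in\Lambda\}$$

define a bijection between upper sets and nonnegative concave functions on $\Lambda$. We often use the bound $|y|\le \lambda\cdot y/\min_i\lambda_i$ for $y\in\mathbb R^p_+$. It shows that Painlevé–Kuratowski convergence of upper sets implies pointwise convergence of the associated functions.

Let $Q=(0,1)^d$, and let $\langle\cdot\rangle$ denote the integral over $Q$. Periodic means $\mathbb Z^d$-periodic. The decision space and the feasible sets are

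$$X=\{u\in H^1_{loc}(\mathbb R^d);\ \nabla u\text{ periodic},\ \langle u\rangle=0\},\qquad C_\xi=\{u\in X;\ \langle\nabla u\rangle=\xi\}.$$

We give $X$ the norm $|\langle\nabla u\rangle|+\|u\|_{L^2(Q)}$.

DEFINITION 1.1. A *law* is a function $\Phi:Q\times\mathbb R^d\times\Lambda\to\mathbb R_+$, measurable in $x$, convex in $\xi$ and concave in $\lambda$, such that for some $c\ge1$

$$c^{-1}|\xi|^2-c\le\Phi(x,\xi,\lambda)\le c(1+|\xi|^2).\tag{1}$$

The least such $c$ is its *contrast*. The law is *autonomous* if it does not depend on $x$. It is *ordinary* if $\Phi=\lambda\cdot W(x,\xi)$ for some $W:Q\times\mathbb R^d\to\mathbb R^p_+$.

We denote by $K(x,\xi)$ the upper set of $\Phi(x,\xi,\cdot)$, and by $F(u)$ the upper set of

$$\lambda\mapsto F_\lambda(u):=\langle\Phi(x,\nabla u,\lambda)\rangle .$$

The *effective law* is $\Phi^e(\xi,\lambda)=\min_{C_\xi}F_\lambda$.

REMARK 1.1.

1. For an ordinary law, $F(u)=f(u)+\mathbb R^p_+$ with $f(u)=\langle W(x,\nabla u)\rangle$. Thus $(C_\xi,f)$ is a convex multiobjective problem in the usual sense.
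2. The graph of $F$ is convex. Its part where $|y|\le t$ is compact, by Rellich's theorem and lower semicontinuity.
3. $\Phi^e$ is an autonomous law. Its upper set at $\xi$ is $F(C_\xi)$, whose minimal points form the Pareto front. If $\Phi$ is autonomous, then $\Phi^e=\Phi$ by Jensen's inequality.

DEFINITION 1.2. We write $\Phi_n\to\Phi$ if

(a) each $(u,y)\in\operatorname{gr}F$ is a limit of points $(u_n,y_n)\in\operatorname{gr}F_n$;

(b) each sequence $(u_k,y_k)\in\operatorname{gr}F_{n_k}$, with $n_k\to\infty$ and $y_k$ bounded, has a subsequence converging to a point of $\operatorname{gr}F$.

When all the laws are ordinary and the contrasts are bounded, this is the convergence of [15, Definition 2.1]. For $p=1$ it is epiconvergence together with equicoercivity.

PROPOSITION 1.1.

1. *$\Phi_n\to\Phi$ if and only if, for each $\lambda\in\Lambda$, the scalar laws $\Phi_n(\cdot,\cdot,\lambda)$ converge to $\Phi(\cdot,\cdot,\lambda)$.*
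2. *If $\Phi_n\to\Phi$, then $F_n(C_\xi)\to F(C_\xi)$ in the Painlevé–Kuratowski sense for every $\xi$.*
3. *If $\Phi_{m,n}\to\Phi_m$ for each $m$, and $\Phi_m\to\Phi$, then $\Phi_{m,n(m)}\to\Phi$ for some $n(m)$.*

*Proof.* 1. The set $\lambda\cdot F(u)$ equals $[F_\lambda(u),\infty)$, and a bound on $\lambda\cdot y$ bounds $y$. This gives the direct implication, and (b) in the converse.

To prove (a), fix $u$ and a subsequence. For $\lambda$ in a countable dense set, choose $(u_n^\lambda,y_n^\lambda)\in\operatorname{gr}F_n$ with $u_n^\lambda\to u$ and $\lambda\cdot y_n^\lambda\to F_\lambda(u)$. After a further extraction, all the sequences $y_n^\lambda$ converge. The vectors $y$ with $\operatorname{dist}((u,y),\operatorname{gr}F_n)\to0$ then form an upper set $U$. We have $\min\lambda\cdot U\le F_\lambda(u)$ on a dense set, hence on $\Lambda$, so $U\supset F(u)$. Since the subsequence was arbitrary, (a) follows.

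2. By (b), it suffices to show that in (a) we can keep $\langle\nabla u_n\rangle=\langle\nabla u\rangle=\xi$. Apply (a) also to points above the $2d$ functions $u\pm(x_i-\frac12)$. For large $n$, the convex hull of the resulting mean gradients contains a fixed ball centred at $\xi$. A convex combination of $(u_n,y_n)$ with these points, whose weights tend to zero, corrects the mean gradient.

3. Call two laws $(t,\delta)$-close if every point of either graph with $|y|\le t$ is within $\delta$ of the other graph. By Remark 1.1(2), convergence is equivalent to being eventually $(t,\delta)$-close for all $t,\delta>0$. Choose $\Phi_{m,n(m)}$ to be $(m,1/m)$-close to $\Phi_m$. □

We use three classical facts about scalar laws ($p=1$) of bounded contrast. See [8, Theorems 20.4 and 5.14, Chapter 24] and [17].

- **(S1)** Every sequence has a subsequence converging to a law. The corresponding integrals also $\Gamma$-converge on each open subset of $Q$.
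- **(S2)** If $\Phi_n(\cdot,\xi)\to\Phi(\cdot,\xi)$ almost everywhere for each $\xi$, then $\Phi_n\to\Phi$.
- **(S3)** Divide $Q$ into finitely many cubes $Q_j$, and let $\Phi^j$ be laws, extended periodically. The law equal to $\Phi^j(nx,\xi)$ on $Q_j$ converges to the law equal to $(\Phi^j)^e(\xi)$ on $Q_j$.

These facts are usually stated as $\Gamma$-convergence in $L^2(Q)$. They hold in the sense of Definition 1.2 by (1), and because recovery sequences can keep the boundary values of their limit [8, Theorem 21.1]. By Proposition 1.1, (S2) and (S3) hold for every $p$. The same is true of compactness.

PROPOSITION 1.2. *A sequence of laws of bounded contrast has a subsequence converging to a law.*

*Proof.* Apply (S1) to each rational $\lambda\in\Lambda$. Superadditivity of the lower $\Gamma$-limit, applied to affine functions on small cubes, gives the concavity inequalities in rational $\lambda$ for almost every $x$. The limit is therefore locally Lipschitz in $\lambda$ and extends to a law. If $(1-\delta)\lambda'\le\lambda\le(1+\delta)\lambda'$, the same inequalities hold between the values of any law at $\lambda'$ and $\lambda$. So scalar convergence extends to every $\lambda$, and Proposition 1.1 applies. □

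The two negative results use the following form of duality.

PROPOSITION 1.3. *Let $\lambda\cdot W$ be an ordinary law. Fix $\lambda\in\Lambda$ and $\pi\in\mathbb R^d$, let $V$ be $X$ or $C_0$, and put $\beta=\min_V(\lambda\cdot f(u)-\pi\cdot\langle\nabla u\rangle)$. There exist a periodic divergence-free field $\sigma\in L^2(Q;\mathbb R^d)$ and $\kappa\in L^1(Q)$ such that the* slack

$$S(x,z)=\lambda\cdot W(x,z)-\sigma(x)\cdot z+\kappa(x)$$

*is nonnegative and*

$$\langle S(x,\nabla u)\rangle=\lambda\cdot f(u)-\pi\cdot\langle\nabla u\rangle-\beta\qquad\forall u\in V.\tag{2}$$

*If $V=X$, then $\langle\sigma\rangle=\pi$. If $V=C_0$, then $\|\sigma\|_{L^2}$ is bounded in terms of the contrast.*

*Proof.* Let $\bar u$ be a minimizer. The optimality condition [9] gives $\sigma(x)\in\partial(\lambda\cdot W)(x,\nabla\bar u(x))$ with $\langle\sigma\cdot\nabla u\rangle=\pi\cdot\langle\nabla u\rangle$ on $V$. Choose $\kappa$ so that $S(x,\nabla\bar u)=0$. For the last assertion, (1) bounds $\|\nabla\bar u\|_{L^2}$, and bounds subgradients at $z$ by a constant times $1+|z|$. □

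## 2. Main Approximation Result

The value $\Phi(\xi,\lambda)$ of an autonomous law is the minimum of $\lambda\cdot\eta$ over $\eta\in K(\xi)$. We shall penalize this constraint and store $\eta$ in the oscillations of $u$. The difficulty is that a scalar medium reacts only to differences of values of $u$, while the penalties involve arbitrary linear forms in $\eta$. The next identity overcomes this. It comes from the differentiation formula for box splines [5].

PROPOSITION 2.1. *Let $q_1,\dots,q_s\in\mathbb Z^N$. There exist a finite set $Z\subset\mathbb Z^N$ and probability weights $w_1,\dots,w_s$ on $Z$, with $z+q_j\in Z$ whenever $w_j(z)>0$, having the following property. For each $\varphi:Z\to\mathbb R$ there is $\eta\in\mathbb R^N$ such that*

$$\sum_z w_j(z)\big(\varphi(z+q_j)-\varphi(z)\big)=q_j\cdot\eta,\qquad j=1,\dots,s.\tag{3}$$

*Proof.* Take a smooth compactly supported $\rho\ge0$ with $\sum_{z\in\mathbb Z^N}\rho(\cdot-z)=1$. Set

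$$w_j(z)=\int_{[0,1]^s}\rho\Big(\sum_{k\ne j}t_kq_k-z\Big)dt .$$

These are finitely supported probability weights. Choose $Z$ large enough and extend $\varphi$ by zero. Put

$$I(a)=\sum_z\varphi(z)\rho(a-z),\qquad \eta=\int_{[0,1]^s}\nabla I\Big(\sum_k t_kq_k\Big)dt .$$

The integrand of $q_j\cdot\eta$ is a derivative with respect to $t_j$. Integrating in $t_j$ gives (3). □

PROPOSITION 2.2. *Let $d\ge3$ and $(k_j,q_j)\in\mathbb Z^d\times\mathbb Z^N$ for $j=1,\dots,s$. Let $g_j:\mathbb R\to\mathbb R^p_+$ have convex components, with $g_j(t)\le c_j(1+t^2)\mathbf 1$. Put*

$$\Psi(\xi,\eta,\lambda)=\sum_j\lambda\cdot g_j(k_j\cdot\xi+q_j\cdot\eta),\qquad c_0=\sum_jc_j .$$

*For each $\theta\in(0,1)$ there is an ordinary law $\Phi$ such that, for all $\xi$ and $\lambda$,*

$$\inf_\eta\Psi((1-\theta)\xi,\eta,\lambda)-\theta c_0\ \le\ \Phi^e(\xi,\lambda)\ \le\ \inf_\eta\big[\Psi(\xi,\eta,\lambda)+\theta(|\xi|^2+|\eta|^2)\big].\tag{4}$$

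*Proof. The medium.* Take $Z$ and $w_j$ from Proposition 2.1. An *edge* is a pair $e=(j,z)$ with $w_j(z)>0$. For each edge place in $Q$ a box made of three cubes of side $\ell$, stacked in the direction $x_d$. The closed boxes are disjoint, and $D_e$ denotes the middle cube. Choose distinct points $a_z\in Q$, $z\in Z$, outside the boxes.

For $e=(j,z)$, join $a_z$ to the centre of the bottom face of the box by a polygonal arc. Join $a_{z+q_j}+k_j$ to the centre of its top face in the same way. Since $d\ge3$, general position lets us arrange that, on the torus, these arcs are simple, meet one another only at common endpoints $a_z$, and meet the boxes only at their own endpoints.

For each $z$, translate to $a_z$ all the arcs issuing from its lattice translates, together with the end cubes that they reach. Thicken the arcs slightly, and call the union $\Omega_z$. It is a connected finite union of bounded convex open sets, so Poincaré's inequality holds on it. The sets $\Omega_z+k$, for $z\in Z$ and $k\in\mathbb Z^d$, have disjoint closures. The closure of $D_e$ meets them only along its lower face, which borders $\Omega_z$, and its upper face, which borders $\Omega_{z+q_j}+k_j$.

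Let $\Omega$ be the union of all the $\Omega_z+k$. For $x\in Q$ define

$$W(x,\xi)=\big(\delta+M1_\Omega(x)\big)|\xi|^2\mathbf 1+\sum_{e=(j,z)}1_{D_e}(x)\,\ell^{-d}w_j(z)\,g_j(\ell\xi_d).$$

For any $\delta,M>0$, this gives an ordinary law.

*Upper bound.* Given $(\xi,\eta)$, put $u=\eta\cdot z+\xi\cdot k$ on $\Omega_z+k$. Interpolate affinely in $x_d$ across the cubes $D_e$ and their translates. Where it is defined, $u-\xi\cdot x$ is periodic and Lipschitz, and it depends linearly on $(\xi,\eta)$. Extend it to the torus, preserving these properties, and normalize the mean of $u$.

Then $\langle|\nabla u|^2\rangle\le C(|\xi|^2+|\eta|^2)$, where $C$ depends only on the geometry. The term containing $M$ vanishes, and the cubes $D_e$ contribute $\Psi(\xi,\eta,\lambda)$. Take $\delta=\theta/C$.

*Lower bound.* Let $u\in C_\xi$. Denote by $\varphi(z)$ its mean on $\Omega_z$, and by $\tau_e$ the mean of $\ell\,\partial_du$ on $D_e$. Thus $\tau_e$ is the difference of the means of $u$ on the upper and lower faces of $D_e$. Put

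$$T_e=\varphi(z+q_j)-\varphi(z)+k_j\cdot\xi .$$

The trace and Poincaré inequalities give $|T_e-\tau_e|^2\le C'\langle1_\Omega|\nabla u|^2\rangle$. Since $(1-\theta)T_e=(1-\theta)\tau_e+\theta\cdot\frac{1-\theta}{\theta}(T_e-\tau_e)$, convexity gives

$$\lambda\cdot g_j((1-\theta)T_e)\le\lambda\cdot g_j(\tau_e)+\theta c_j+\theta^{-1}c_j|T_e-\tau_e|^2 .$$

Take $M\ge c_0C'/\theta$. Jensen's inequality on each $D_e$ yields

$$F_\lambda(u)\ge\sum_j\sum_zw_j(z)\,\lambda\cdot g_j((1-\theta)T_{(j,z)})-\theta c_0 .$$

By Jensen's inequality for $w_j$ and by (3), the double sum is at least $\Psi((1-\theta)\xi,(1-\theta)\eta,\lambda)$ for some $\eta$. □

THEOREM 2.1. *Let $d\ge3$ and $p\ge1$. Every law is the limit of a sequence of ordinary laws, with no bound imposed on their contrasts.*

*Proof.* Suppose first that $\Phi$ is autonomous, with contrast $c$.

*Step 1: penalization.* Enumerate the rational points $(a_l,\mu_l)$ of $\mathbb R^d\times\Lambda$, and put $b_l=\min_\xi(\Phi(\xi,\mu_l)-a_l\cdot\xi)$. This minimum is a finite concave function of $(a,\mu)$, hence continuous. Therefore $\eta\in K(\xi)$ if and only if $\mu_l\cdot\eta\ge a_l\cdot\xi+b_l$ for all $l$. For $\eta\in\mathbb R^p$ set

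$$P_n(\xi,\eta,\lambda)=\sum_i\lambda_i\eta_i^++n\sum_{l\le n}(a_l\cdot\xi+b_l-\mu_l\cdot\eta)^+,\qquad H_n=\inf_\eta P_n .$$

The functions $H_n$ are convex in $\xi$, increase with $n$, and satisfy $0\le H_n\le\Phi$. Minimizers may be taken in $\mathbb R^p_+$. For fixed $(\xi,\lambda)$ they are then bounded, and their cluster points lie in $K(\xi)$. Hence $H_n\to\Phi$ pointwise, and locally uniformly in $\xi$ by Dini's theorem.

Choose $n(m)\ge m$ such that $H_{n(m)}(\xi,\bar\lambda)\ge\Phi(\xi,\bar\lambda)-1$ for $|\xi|_\infty\le2m$. Put

$$\Psi_m=P_{n(m)}+\sum_{i=1}^d\big((|\xi_i|-m)^+\big)^2 .$$

The last sum is at least $|\xi|^2/(4d)$ when $|\xi|_\infty\ge2m$. Moreover $\Psi_m(\cdot,\cdot,\lambda)\ge(\min_i\lambda_i)\Psi_m(\cdot,\cdot,\bar\lambda)$. With $\alpha=\min(1/c,1/(4d))$, we obtain

$$\inf_\eta\Psi_m(\xi,\eta,\lambda)\ge(\min_i\lambda_i)(\alpha|\xi|^2-c-1).\tag{5}$$

*Step 2: realization.* After clearing denominators, $\Psi_m$ has the form required in Proposition 2.2, with some constant $c_0(m)$. Choose $s_m$ such that $\Psi_m(\xi,0,\lambda)\le2|\xi|^2$ for $|\xi|\ge s_m$. Then choose $\theta_m\in(0,\frac12]$ with

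$$\theta_m\to0,\qquad\theta_mc_0(m)\to0,\qquad\theta_m(1+s_m^2)^2\le1 .$$

Let $\Phi_m$ be the resulting ordinary law, and fix $\lambda$.

In the upper bound of (4), take for $\eta$ a minimizer of $\lambda\cdot\eta$ on $K(\xi)$. Together with the lower bound and Step 1, this shows that $\Phi_m^e(\cdot,\lambda)\to\Phi(\cdot,\lambda)$ pointwise.

This $\eta$ satisfies $|\eta|\le c(1+|\xi|^2)/\min_i\lambda_i$. Using it for $|\xi|\le s_m$, and $\eta=0$ otherwise, we get

$$\Phi_m^e(\xi,\lambda)\le(c+2)(1+|\xi|^2)+(c/\min_i\lambda_i)^2 .$$

By this inequality, (4) and (5), the scalar laws $\Phi_m^e(\cdot,\lambda)$ have bounded contrast.

*Step 3: dependence on $x$.* Suppose now that $\Phi$ is autonomous on each cube of a finite subdivision. Carry out Step 2 for each cube, and let $\Theta_m$ be the law equal on each cube to the corresponding $\Phi_m^e$. By (S2) and Proposition 1.1(1), $\Theta_m\to\Phi$. By (S3), each $\Theta_m$ is a limit of ordinary laws. So is $\Phi$, by Proposition 1.1(3).

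Finally, the averages of an arbitrary law over dyadic cubes are laws of no greater contrast. They converge to it by Lebesgue's theorem and (S2). Apply Proposition 1.1(3) once more. □

COROLLARY 2.1. *If $d\ge3$, every upper set $U$ is the Painlevé–Kuratowski limit of the sets $f^n(C_0)+\mathbb R^p_+$ for some sequence of ordinary laws.*

*Proof.* Apply Theorem 2.1 and Proposition 1.1(2) to $\Phi=|\xi|^2+\min\lambda\cdot U$. □

REMARK 2.1. The approximating problems satisfy the compactness condition (b), even though their contrasts may blow up. Each intermediate law $\Theta_m$ is reached with bounded contrast. Thus, for $d\ge3$, the laws reached with bounded contrast are dense among all laws.

## 3. Obstruction in Low Dimension

The dimension was used above only to keep arcs from crossing. We now show that no other construction can avoid this restriction.

Let $d\in\{1,2\}$. Let $\xi_1,\dots,\xi_{d+1}$ be unit vectors of $\mathbb R^d$ with sum zero, so that $\xi_j\cdot\xi_k=-1/d$ for $j\ne k$. The indices $j,k$ run from $1$ to $d+1$.

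PROPOSITION 3.1. *Let $v_j\in C_{-\xi_j}$ be smooth. Let $J_k$ be smooth periodic divergence-free fields such that $\langle J_k\rangle$ is a positive multiple of $\xi_k$. Put*

$$E=\{x\in Q;\ 0\notin\operatorname{conv}\{\nabla v_1(x),\dots,\nabla v_{d+1}(x)\}\}.$$

*Then, with the minimum and the sum taken over all pairs $j\ne k$,*

$$\int_E\min_{j\ne k}(J_k\cdot\nabla v_j)^+\,dx\le2\sum_{j\ne k}\big\langle(J_k\cdot\nabla v_j)^-\big\rangle .\tag{6}$$

*Proof.* If $d=1$, then $J_1$ and $J_2$ are constants of opposite signs. Where the minimum is positive, $v_1'$ and $v_2'$ have opposite signs. So the left side is zero.

Let $d=2$, and let $T^k_t$ be the flow of $J_k$. It induces a measure-preserving flow on the torus. For $j\ne k$, put $g=J_k\cdot\nabla v_j$ and

$$B^\pm_{jk}=\{x\in Q;\ \pm\big(v_j(T^k_{\pm t}x)-v_j(x)\big)\le0\text{ for some }t>0\}.$$

For $\varepsilon>0$, this set is contained in the set $B_\varepsilon$ where $\int_0^tg(T^k_{\pm s}x)\,ds<\varepsilon t$ for some $t>0$. The maximal ergodic theorem [20] gives $\int_{B_\varepsilon}(\varepsilon-g)\ge0$. Letting $\varepsilon\to0$, we obtain

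$$\int_{B^\pm_{jk}}g^+\le\langle g^-\rangle .$$

It therefore suffices to show that almost every $x\in E$ at which no $J_k$ vanishes lies in some $B^\pm_{jk}$.

Write $J_k=\nabla^\perp\psi_k$, where $\psi_k$ is linear plus periodic. By Sard's theorem, for almost every such $x$, each $\psi_k(x)$ is a regular value of $\psi_k$. Suppose that one of these points $x$ lies in no $B^\pm_{jk}$. Define

$$w(x')=\operatorname{median}_{j}\big(v_j(x')-v_j(x)\big).$$

Then $w>0$ on the three forward half-orbits of $x$, and $w<0$ on the three backward ones.

The $J_k$-orbit of $x$ is a component of a regular level set. It is not a closed curve, so it goes to infinity at both ends. It stays in a strip parallel to $\xi_k$. For $j\ne k$, the function $v_j(x')+\xi_j\cdot x'$ is bounded and $-\xi_j\cdot\xi_k>0$. Since $x\notin B^\pm_{jk}$, the forward end must have direction $\xi_k$ and the backward end direction $-\xi_k$.

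Because $x\in E$, all the $v_j$ increase strictly near $x$ in one common direction, and so does $w$. Take a small thin rectangle around $x$, aligned with this direction, on whose two ends $w$ has opposite signs. Within it, each of the sets $\{w>0\}$ and $\{w<0\}$ is path connected.

Now follow four half-orbits until they first leave a large disc: the forward ones of $J_1$ and $J_2$, and the backward ones of $J_3$ and $J_1$. The two forward exit points are joined in the disc by a path in $\{w>0\}$. The two backward exit points are joined by a path in $\{w<0\}$. But the directions $\xi_1,-\xi_3,\xi_2,-\xi_1$ occur in this cyclic order, so the two paths must meet. This is a contradiction. □

Let $\gamma(\xi)=\max_k(-d\,\xi_k\cdot\xi)$, the gauge of the simplex with vertices $\xi_j$. For $p\ge2$ define

$$\Phi(\xi,\lambda)=\max(1,\gamma(\xi)^2)-(1-2\lambda_1)^+(1-\gamma(\xi))^+ .\tag{7}$$

This function is nonnegative, concave in $\lambda$, and convex and nondecreasing in $\gamma$. It is therefore an autonomous law.

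THEOREM 3.1. *Let $d\in\{1,2\}$ and $p\ge2$, and let $K(\xi)$ be the upper sets of the law (7). No sequence of ordinary laws, whatever their contrasts, satisfies*

$$f^n(C_\xi)+\mathbb R^p_+\to K(\xi)\qquad\forall\xi\in\mathbb R^d .$$

*In particular, (7) is not a limit of ordinary laws.*

*Proof.* Suppose that such a sequence exists. Then $\Phi^e_n\to\Phi$ pointwise. By convexity and the coercivity of $\Phi$, for all $\lambda$ and $\pi$,

$$\min_\xi(\Phi_n^e(\xi,\lambda)-\pi\cdot\xi)\to\min_\xi(\Phi(\xi,\lambda)-\pi\cdot\xi).$$

We omit the index $n$ from the objects constructed below.

Let $\lambda^+,\lambda^*,\lambda^-\in\Lambda$ have first components $\frac34,\frac12,\frac14$, each with its remaining components equal. Then $\lambda^++\lambda^-=2\lambda^*$. Apply Proposition 1.3 with $V=X$ to the following data.

| slack | field | $\lambda$ | $\pi$ | $\lim\beta$ |
|---|---|---|---|---|
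| $S^+$ | $\sigma^+$ | $\lambda^+$ | $0$ | $1$ |
| $S^*$ | $\sigma^*$ | $\lambda^*$ | $0$ | $1$ |
| $S^k$ | $\sigma^k$ | $\lambda^-$ | $-\frac d2\xi_k$ | $\frac12$ |

The last limit follows from $\Phi(\xi,\lambda^-)\ge\frac12(1+\gamma(\xi))$, with equality at $\xi=0$.

We have $(2,0,\dots,0)\in K(0)$ and $\mathbf 1\in K(\xi_j)$. Hence there are $u_0\in C_0$ and $u_j\in C_{\xi_j}$ whose objective vectors are at most these vectors plus $o(1)$. By density we may take them smooth. Since $\lambda^*\cdot f\ge1-o(1)$ on $X$, we have in fact

$$f(u_0)\to(2,0,\dots,0),\qquad f(u_j)\to\mathbf 1 .$$

Write $S[u]=S(x,\nabla u)$ and $s=S^+[u_0]$. By (2), $\langle s\rangle\to\frac12$, while the nonnegative functions

$$S^+[u_j],\quad S^*[u_0],\quad S^*[u_j],\quad S^k[u_0],\quad S^k[u_j]\ \ (j\ne k)\tag{8}$$

tend to zero in $L^1(Q)$.

In $S^++S^k-2S^*$ the terms containing $W$ cancel. This function is thus affine in $z$, with gradient

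$$J_k=2\sigma^*-\sigma^+-\sigma^k .$$

The field $J_k$ is divergence-free and has mean $\frac d2\xi_k$. Put $v_j=u_0-u_j$. Subtracting the values of the affine function at $\nabla u_0$ and $\nabla u_j$, and using (8), we find

$$e:=\sum_{j\ne k}|J_k\cdot\nabla v_j-s|\to0\quad\text{in }L^1(Q).$$

This remains true after a sufficiently fine mollification of the $J_k$. As $s\ge0$, inequality (6) gives $\int_Es\le3\langle e\rangle\to0$.

Outside $E$, the vector $\nabla u_0$ lies in the convex hull of the $\nabla u_j$. Convexity of $S^+$ then gives $s\le\sum_jS^+[u_j]$. Hence $\langle s\rangle\to0$, a contradiction. □

COROLLARY 3.1. *Let $p\ge2$. Every law is a limit of ordinary laws, with no bound imposed on their contrasts, if and only if $d\ge3$.*

REMARK 3.1.

1. The obstruction is stable. Let autonomous laws of bounded contrast converge pointwise to (7). By (S2) and Proposition 1.1(3), only finitely many of them are limits of ordinary laws. For instance, the strongly convex law $\Phi+\varepsilon|\xi|^2$ is not such a limit when $\varepsilon$ is small.
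2. A related difference between dimensions is known for linear equations. The determinant of the corrector is positive in the plane [1], but can change sign in space [6]. Inequality (6) needs no equation, so it applies to approximate minimizers of different weighted sums.

## 4. Obstruction at Bounded Contrast

Now $d\ge1$ is arbitrary. Put $r=\max(d+2,7)$. Let $\mathbb S$ be the unit sphere of $\mathbb R^r$, with uniform probability $\mu$ and Laplacian $\Delta$. Let $\mu_\omega$ be the uniform probability on $\mathbb S\cap\omega^\perp$, so that $\int\mu_\omega\,d\mu(\omega)=\mu$.

The Funk transform $Rb(\omega)=\int b\,d\mu_\omega$ multiplies spherical harmonics of degree $j$ by numbers of size $O(j^{-(r-2)/2})$; see [13, Section 3.4]. Since $r\ge7$, it maps $L^2(\mathbb S)$ compactly into $H^2(\mathbb S)$. Thus $L=\Delta R$ is compact on $L^2(\mathbb S)$, and it annihilates constants.

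For $J,b\in L^2(\mathbb S;\mathbb R^d)$ put

$$\operatorname{osc}(J,b)=\iiint|J(\omega)\cdot(b(v)-b(v'))|\,d\mu_\omega(v)\,d\mu_\omega(v')\,d\mu(\omega).$$

PROPOSITION 4.1.

1. *If $\operatorname{osc}(J,b)=0$, then $J\cdot Lb=0$ almost everywhere.*
2. *For each $\delta>0$ there is $C_\delta$ such that, for all $J$ and $b$,*

$$\Big|\int J\cdot Lb\,d\mu\Big|\le\delta\|J\|_{L^2}\|b\|_{L^2}+C_\delta\operatorname{osc}(J,b).\tag{9}$$

*Proof.* 1. For almost every $\omega$, the function $J(\omega)\cdot b$ is $\mu_\omega$-almost everywhere equal to a constant $c(\omega)$.

For $k=0,1,\dots,d$ in turn, remove from $\mathbb S$ the preimages under $b$ of those $k$-dimensional affine subspaces whose preimages have positive measure in the remaining set. At each stage these pieces overlap in null sets, so they are countable in number. Up to null sets, we obtain a countable partition $\{B_m\}$ of $\mathbb S$ and affine subspaces $H_m\supset b(B_m)$. No proper affine subspace of $H_m$ has a preimage of positive measure in $B_m$. By Fubini's theorem, $b(v_0),\dots,b(v_d)$ affinely span $H_m$ for almost all $(v_0,\dots,v_d)\in B_m^{d+1}$.

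The measure $\int\mu_\omega^{\otimes(d+1)}d\mu(\omega)$ is absolutely continuous with respect to $\mu^{\otimes(d+1)}$. Indeed, both are orthogonally invariant, so they are determined by the distribution of the Gram matrix. As $d+1\le r-1$, both distributions have positive densities on the positive definite matrices with unit diagonal.

It follows that, for almost every $\omega$ with $\mu_\omega(B_m)>0$, we have $J(\omega)\cdot z=c(\omega)$ for all $z\in H_m$. The function $1_{B_m}(1,b)$ takes its values in the linear span of $\{1\}\times H_m$, and so does its image under $L$. Hence, for almost all such $\omega$,

$$J\cdot L(1_{B_m}b)=c\,L1_{B_m}.\tag{10}$$

On the set where $\mu_\omega(B_m)=0$, the $H^2$ functions $R(1_{B_m}b)$ and $R1_{B_m}$ vanish. Their first and second derivatives then vanish almost everywhere on that set, so (10) holds there too. Sum over $m$, using convergence in $L^2$. This gives $J\cdot Lb=c\,L1=0$.

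2. Otherwise there are $J_m,b_m$ of norm one with $|\int J_m\cdot Lb_m|\ge\delta+m\operatorname{osc}(J_m,b_m)$. Then $\operatorname{osc}(J_m,b_m)\to0$. Pass to weak limits $J$ and $b$. Compactness of $L$ gives $|\int J\cdot Lb|\ge\delta$.

For continuous $\chi$ on $\mathbb S$, the function

$$J_m\cdot\big(R(\chi b_m)-(R\chi)(Rb_m)\big)$$

has $L^1$ norm at most $\|\chi\|_\infty\operatorname{osc}(J_m,b_m)$. Its second factor converges strongly in $L^2$, because $R$ is compact. Hence $J\cdot(R(\chi b)-(R\chi)(Rb))=0$ almost everywhere. Letting $\chi$ run over a countable dense set, we conclude that $\operatorname{osc}(J,b)=0$. This contradicts part 1. □

Let $p\ge r(r+1)/2$. Choose positive semidefinite $r\times r$ matrices $A_1,\dots,A_p$ of trace $r$, which span the symmetric matrices and have average $I$. Suitable small traceless perturbations of $I$ will do. Consider the upper set

$$U=\{(\operatorname{tr}A_1\rho,\dots,\operatorname{tr}A_p\rho);\ \rho\succeq0,\ \operatorname{tr}\rho=1\}+\mathbb R^p_+ .\tag{11}$$

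Its associated function $h(\lambda)$ is the least eigenvalue of $\sum_i\lambda_iA_i$.

THEOREM 4.1. *Let $d\ge1$, $r=\max(d+2,7)$ and $p\ge r(r+1)/2$. No sequence of ordinary laws of bounded contrast satisfies $f^n(C_0)+\mathbb R^p_+\to U$. In particular, the law $|\xi|^2+h(\lambda)$ is not the limit of such a sequence.*

*Proof.* Suppose that such a sequence exists. Then $\Phi_n^e(0,\cdot)\to h$, locally uniformly on $\Lambda$ by concavity. We again omit the index $n$ where possible.

For $v\in\mathbb S$, put $y_i(v)=v\cdot A_iv$. Then $y(v)\in U$ and $\bar\lambda\cdot y(v)=1=h(\bar\lambda)$. For a fixed small $t>0$, there is a continuous map $\lambda:\mathbb S\to\Lambda$ with

$$\sum_i\lambda_i(\omega)A_i=I+t(\omega\omega^T-I/r).$$

Consequently

$$\lambda(\omega)\cdot y(v)-h(\lambda(\omega))=t(\omega\cdot v)^2 .\tag{12}$$

*Step 1: almost efficient points.* By compactness of $\mathbb S$, there are Borel step functions $v\mapsto u_v\in C_0$ with $f(u_v)\le y(v)+o(1)\mathbf 1$ uniformly. Since $\bar\lambda\cdot f\ge1-o(1)$ on $C_0$, it follows that $f(u_v)\to y(v)$ uniformly.

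Put $b(x,v)=\nabla u_v(x)$ and $\bar u=\int u_v\,d\mu(v)$. Choose measurable subgradients $g_i(x)\in\partial W_i(x,\nabla\bar u(x))$, and define

$$D_i(x,v)=W_i(x,b)-W_i(x,\nabla\bar u)-g_i\cdot(b-\nabla\bar u)\ge0 .$$

The contrast being bounded, $b(\cdot,v)$ and $g_i$ are uniformly bounded in $L^2(Q)$. The functions $v\mapsto\langle D_i\rangle$ are uniformly bounded too. Moreover,

$$\sum_i\int\langle D_i\rangle\,d\mu=\sum_i\Big(\int f_i(u_v)\,d\mu-f_i(\bar u)\Big)\le o(1).$$

So $\langle D_i\rangle\to0$ in $L^2(\mathbb S)$. Up to a term independent of $v$, we have $\langle g_i\cdot b\rangle=f_i(u_v)-\langle D_i\rangle$. Therefore

$$L\langle g_i\cdot b\rangle\to Ly_i\quad\text{in }L^2(\mathbb S).\tag{13}$$

*Step 2: dual fields.* Take Borel step functions $\lambda^n:\mathbb S\to\Lambda$ converging uniformly to $\lambda$. Let $S_\omega$ and $\sigma_\omega$ be given by Proposition 1.3 for $V=C_0$, $\pi=0$ and the weight $\lambda^n(\omega)$. Put

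$$J(x,\omega)=\sum_i\lambda_i^n(\omega)g_i(x)-\sigma_\omega(x).$$

This field is bounded in $L^2(Q\times\mathbb S)$. Since $\langle\sigma_\omega\cdot b(\cdot,v)\rangle=0$ for all $\omega$ and $v$, (13) gives

$$\Big\langle\int J\cdot Lb\,d\mu\Big\rangle\to\sum_i\int\lambda_i\,Ly_i\,d\mu=2t .\tag{14}$$

To check the last equality, use (12). The Funk transform of $v\mapsto(\omega\cdot v)^2$ is $v\mapsto(1-(\omega\cdot v)^2)/(r-1)$. Since $\Delta(\omega\cdot v)^2=2-2r(\omega\cdot v)^2$, its Laplacian at $v=\omega$ equals $2$.

*Step 3: the oscillation vanishes.* Up to a term independent of $v$,

$$J(x,\omega)\cdot b(x,v)=S_\omega(x,b(x,v))-\sum_i\lambda_i^n(\omega)D_i(x,v).$$

Hence

$$\langle\operatorname{osc}(J,b)\rangle\le2\iint\Big\langle S_\omega(x,b)+\sum_iD_i\Big\rangle\,d\mu_\omega(v)\,d\mu(\omega).$$

By (2) and (12), $\langle S_\omega(x,b(x,v))\rangle\to t(\omega\cdot v)^2$ uniformly. This limit is zero on the support of $\mu_\omega$. Together with Step 1, this shows that $\langle\operatorname{osc}(J,b)\rangle\to0$.

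Apply (9) at each $x$ and integrate over $Q$. By (14) and the Cauchy–Schwarz inequality, $2t\le C\delta$, where $C$ does not depend on $\delta$. This is false for small $\delta$. □

REMARK 4.1.

1. For $d\ge3$, the set (11) can be approximated, by Corollary 2.1. The contrast of every approximating sequence tends to infinity.
2. The proof uses only that the admissible gradients form a closed subspace of $L^2(Q;\mathbb R^d)$. This subspace may depend on $n$. Galerkin subspaces, as in the variational approximation of [15, Section 4], therefore do not remove the obstruction.
3. Factorizing the slack (12) is the method of [12] for studying lifts of convex sets. Fawzi [10], Averkov [3] and Saunderson [21] used the neighbourliness of the semidefinite cone to exclude *exact* representations by *finitely many* small cones. Proposition 4.1(1) borrows that idea. Its combination with the regularity of the Funk transform is what excludes *approximate* representations by *integrals*. Lower bounds on the size of polyhedral approximations are given in [11].

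## 5. Conclusion

For convex integral problems with quadratic growth, a multiobjective limit is in general set-valued. In dimension at least three, every convex trade-off law is such a limit, so convexity is the only constraint on these laws. With at least two objectives, there are further constraints in dimensions one and two. With many objectives and bounded contrast, there are further constraints in every dimension.

We have not described all the attainable laws in the last two situations. Nor have we decided whether bounded contrast suffices when $d\ge3$ and $2\le p<r(r+1)/2$. Finally, unbounded contrast also produces nonlocal limits [7], which lie outside the class of laws considered here.
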